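# The Exact Complexity Exponent of Smoothing Gradient Tracking over the Stiefel Manifold with Predetermined Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** THANOS, due to Wang and Liu, is a decentralized method for non-smooth optimization over the Stiefel manifold with a stated complexity of $O(\epsilon^{-4})$ iterations. We determine how far tuning can improve its dimension-free worst-case complexity. The smoothing parameter is fixed, and the stepsizes $\eta_k$ and penalty parameters $\beta_k$ are chosen in advance with $\beta_k\ge1$ and $0\le\eta_k\beta_k\le1/4$. Under the original parameter conditions, the method needs $\Omega(\epsilon^{-6})$ iterations, so the stated bound fails in the worst case. With the best constant or monotone stepsizes, the complexity is $\epsilon^{-3}$ up to logarithms. Over all schedules in the above class, it is $\epsilon^{-\kappa_*+o(1)}$, where $\kappa_*=2+\log_{1+\sqrt2}2\approx2.786$. The results hold on every fixed network with a spectral gap, for smooth terms with globally Lipschitz gradients and convex Lipschitz regularizers.

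## I. INTRODUCTION

Consider $d$ agents on a network who jointly solve

$$\min_{X\in\mathcal S_{n,p}}\ \sum_{i=1}^d\big(f_i(X)+g_i(X)\big),\qquad \mathcal S_{n,p}:=\{X\in\mathbb R^{n\times p}\mid X^\top X=I_p\},\tag{1}$$

where only agent $i$ knows $f_i$ and $g_i$.

**Assumption 1.** For every $i$:

1. $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^{n\times p}$ and has norm at most $L$ on $\mathcal S_{n,p}$.
2. $g_i$ is convex and $L$-Lipschitz.

This is the setting of Wang and Liu [1], except that we also require smoothness off the manifold, where the iterates lie. Their algorithm THANOS replaces each $g_i$ by its Moreau envelope and applies the gradient tracking method of [2]. They state an $O(\epsilon^{-4})$ bound, and their experiments use different parameters from those in their theorem. We ask what the best exponent for this iteration is.

### A. Related Works

Centralized smoothing gradient methods have complexity $O(\epsilon^{-3})$, both in Euclidean space [3] and on manifolds [4], [5]. The rate $O(\epsilon^{-2})$ is available for a regularizer shared by all agents [6], [7], and for a centralized ADMM under a compatibility condition [8]. In Euclidean space, accelerated inner loops give the exponent $5/2$ [9]. Oracle lower bounds for related minimax problems appear in [10]. These works do not determine what a plain smoothing gradient iteration can achieve.

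For smooth convex functions, the silver stepsizes of Altschuler and Parrilo accelerate gradient descent [11]. Our upper bound adapts the composition arguments of [12], [13]. The Riemannian extension in [14] assumes a form of geodesic convexity, which problem (1) lacks.

Lower bounds for predetermined stepsizes in the smooth convex case were developed in [15]–[17], the last of which essentially reaches the silver exponent. We borrow three ideas from that line of work: passing an overshoot to a new coordinate at selected steps, bending the gradient before each transfer, and the extremal argument behind Lemma 1. Our attributions to these three preprints are from memory, and we prove everything we use from them. Building a slow nonconvex example by interpolation along a prescribed trajectory goes back at least to [18].

### B. Contributions

Let $\rho:=1+\sqrt2$ and $\kappa_*:=2+\log_\rho2$. For a fixed smoothing parameter and predetermined schedules with $\beta_k\ge1$ and $0\le\eta_k\beta_k\le1/4$, we prove the following dimension-free bounds.

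| Stepsizes | Every such schedule needs | Some such schedule attains |
|---|---|---|
| As in the theorem of [1] | $\Omega(\epsilon^{-6})$ | not studied |
| Constant or monotone | $\Omega(\epsilon^{-3}/\log^6(1/\epsilon))$ | $O(\epsilon^{-3})$ |
| Arbitrary | $\epsilon^{-\kappa_*+o(1)}$ | $O(\epsilon^{-\kappa_*}\log^3(1/\epsilon))$ |

Thus scheduling alone takes THANOS below the exponent $3$, but cannot take it to $5/2$.

The last row does not follow from the convex theory. Stationarity for (1) allows subgradients at nearby points, so a small oscillation around a kink already counts as success. Our lower bound therefore keeps a smooth force of size $\epsilon$ active at all times, and uses overshoots to recover the objective value that this force spends. Our upper bound shows that silver stepsizes tolerate both nonconvexity and retraction errors at only a logarithmic cost.

### C. Notations

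The norm $\|\cdot\|$ is Euclidean or Frobenius. We write $\operatorname{sym}(B)=(B+B^\top)/2$ and $\operatorname{proj}_X(G)=G-X\operatorname{sym}(X^\top G)$. The Moreau envelope is $\operatorname{env}_{\sigma,g}(X)=\min_Y\{g(Y)+\|Y-X\|^2/(2\sigma)\}$. It is convex with a $1/\sigma$-Lipschitz gradient, and

$$\nabla\operatorname{env}_{\sigma,g}(X)=V\iff V\in\partial g(X-\sigma V).\tag{2}$$

Throughout, $\epsilon$ is sufficiently small.

## II. PRELIMINARIES

### A. Stationarity Condition

**Definition 1** ([1]). A point $X$ is *$\epsilon$-stationary* if $\|X^\top X-I_p\|\le\epsilon$ and there are $Y_i$ and $V_i\in\partial g_i(Y_i)$ with

$$\|X-Y_i\|\le\epsilon\ \text{ for all }i,\qquad \Big\|\operatorname{proj}_X\sum_{i}\big(\nabla f_i(X)+V_i\big)\Big\|\le\epsilon .$$

Put $h_i=f_i+\operatorname{env}_{\sigma,g_i}$ and $h=\frac1d\sum_ih_i$. By (2), suitable $Y_i$ and $V_i$ exist whenever $\sigma L\le\epsilon$ and $\|\operatorname{proj}_X\nabla h(X)\|\le\epsilon/d$.

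### B. Mixing Matrix

**Assumption 2.** The matrix $W$ is symmetric, doubly stochastic and supported on the network, and $\lambda:=\|W-\mathbf 1\mathbf 1^\top/d\|_2<1$.

### C. Algorithm and Complexity

Define

$$H_{i,\beta}(X)=\beta X(X^\top X-I_p)+\tfrac12\nabla h_i(X)(3I_p-X^\top X)-X\operatorname{sym}(X^\top\nabla h_i(X)),$$

and let $H_i^{(k)}=H_{i,\beta_k}(X_i^{(k)})$. THANOS starts all agents at one point of $\mathcal S_{n,p}$, sets $D_i^{(0)}=H_i^{(0)}$, and iterates

$$X_i^{(k+1)}=\sum_jW(i,j)\big(X_j^{(k)}-\eta_kD_j^{(k)}\big),\qquad D_i^{(k+1)}=\sum_jW(i,j)D_j^{(k)}+H_i^{(k+1)}-H_i^{(k)}.$$

Bars denote averages over agents. Note that $\bar D^{(k)}=\bar H^{(k)}$.

**Definition 2.** A *schedule* consists of $\sigma>0$ and sequences with $\beta_k\ge1$ and $0\le\eta_k\beta_k\le1/4$. It may depend on $\epsilon,L,p,d,W$, but not on the instance. Its *complexity* $K_\epsilon$ is the least $K$ such that one of $\bar X^{(0)},\dots,\bar X^{(K-1)}$ is $\epsilon$-stationary, for every $n$, every instance satisfying Assumption 1, and every initial point.

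## III. LOWER BOUNDS

Fix $\delta\in(0,1/30]$ and set

$$\vartheta=\frac1{1-6\delta},\qquad \alpha=\log_2\big(1+\sqrt{1+\vartheta}\big)\in(1.27,1.33),$$

$$\Lambda=\lceil3\log_2(1/\epsilon)\rceil,\qquad \xi=\Lambda^{-2},\qquad R=\Lambda^3\epsilon,\qquad \omega=\Lambda^6\epsilon .$$

In this section, $O(\cdot)$ hides absolute constants, and $o(\cdot)$ refers to $\epsilon\to0$ with $\delta$ fixed, uniformly over schedules.

### A. Unstable Stepsizes

Consider a path whose vertices have masses $m_1,\dots,m_N\ge\omega$ and whose edges have lengths $b_1,\dots,b_{N-1}\ge0$. Deleting a set $A$ of edges leaves several pieces. The *weight* of a piece is its total mass plus $\vartheta$ times its total length. Let $\Phi_A$ be the product of these weights divided by $\prod_{i\in A}b_i$, with $\Phi_A=\infty$ if the denominator vanishes.

**Lemma 1.** We have $\min_A\Phi_A\le\big(\sum_im_i^{1/\alpha}\big)^\alpha$. Every edge in a minimizing set has length at least $\omega/3$.

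*Proof.* Deleting one more edge, of length $b$, splits a piece into pieces of weights $w',w''$. It multiplies $\Phi_A$ by

$$\frac{w'w''}{b\,(w'+w''+\vartheta b)}.\tag{3}$$

This exceeds $1$ if $b<\omega/3$, which proves the second claim. Moreover, (3) increases with $w'$ and $w''$. Hence $\log\Phi_A$ is submodular on the edges of positive length, and the minimizing sets are closed under unions and intersections.

We prove the first claim by induction on $N$, the case $N=1$ being trivial. Fix the masses. By induction, $\min_A\Phi_A\to0$ as $\max_ib_i\to\infty$. This continuous function of the lengths therefore attains a maximum $\Phi$, and we may assume the lengths are maximizing.

If an edge belonged to no minimizing set, lengthening it slightly would increase the minimum. If it belonged to all of them, shortening it would do so. Consequently, both the empty set and the full set are minimizing.

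Let $A$ be a minimal nonempty minimizing set. Every minimizing set contains $A$ or is disjoint from it. Suppose $A$ contains edges $i<j$. A minimizing set disjoint from $A$ cannot contain an edge between $i$ and $j$. Indeed, the objective factorizes at such an edge, so the left part of that set and the right part of the full set would form a minimizing set containing $j$ but not $i$. Thus every minimizing set either deletes both edges or leaves them in one piece. Perturbing $b_i,b_j$ to have a larger sum and a smaller product now increases the minimum, a contradiction.

So $A$ is a single edge, and $\Phi=w'+w''+\vartheta b=w'w''/b$. Eliminating $b$ gives

$$(1+\vartheta w'/\Phi)(1+\vartheta w''/\Phi)=1+\vartheta .$$

Deleting nothing is optimal on each side of this edge, so the induction hypothesis bounds $w'$ and $w''$. It remains to check that

$$(1+\vartheta t^\alpha)(1+\vartheta(1-t)^\alpha)\le1+\vartheta\qquad(0\le t\le1/2).$$

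Equality holds at both endpoints. The derivative of the left side has the sign opposite to $t^{1-\alpha}-(1-t)^{1-\alpha}+\vartheta(2t-1)$, which is convex on $(0,1/2]$ and vanishes at $1/2$. Hence the left side first decreases and then possibly increases, so its maximum is at an endpoint. ∎

Now fix a schedule and a horizon $K$. Call $\tau_k=\sum_{l<k}\eta_l$ the *time* of iteration $k$. A *window* is a nonempty set of the form $\{k<K: j\Lambda\le\tau_k<(j+1)\Lambda\}$. Since $\eta_k\le1/4$, the stepsizes of every window except the last sum to at least $\Lambda-1/4$.

A *chain* is a sequence $k_0<\dots<k_m$ in one window, with $m\le\epsilon^{-4/5}$ and all $\eta_{k_j}\ge\omega/3$. For $1\le j\le m$, put

$$s_j=\sum_{k_{j-1}<k<k_j}\eta_k,\qquad w_j=\omega+\xi\eta_{k_j}+\vartheta s_j\le2\Lambda .$$

The *gain* of the chain is $\prod_{j=1}^m\eta_{k_j}/w_j$. A window is *unstable* if it contains a chain of gain at least $2^\Lambda$, and *stable* otherwise.

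**Lemma 2.** A stable window other than the last has more than $\omega^{-1/\alpha}$ iterations.

*Proof.* Suppose it has $N\le\omega^{-1/\alpha}\le\epsilon^{-4/5}$ iterations. Sort its stepsizes as $b_1\ge\dots\ge b_N$, and set $M=\sum_i(\omega+\xi b_i)^{1/\alpha}$. We claim that

$$b_{t+1}<2(M/t)^\alpha\qquad(\Lambda\le t<N).\tag{4}$$

If not, select the $t+1$ largest steps, each of which is at least $2\omega$. Between consecutive selected indices $k<k'$, apply Lemma 1 to the vertices $k+1,\dots,k'$, with masses $\omega+\xi\eta_i$ and edge lengths $\eta_i$. Add the deleted edges to the selection.

The result is a chain of gain at least $\prod_{l=1}^tb_{t+1}/M_l^\alpha$, where $M_l$ is the contribution of the $l$-th stretch to $M$. By the AM–GM inequality, the gain is at least $2^t$. This contradicts stability and proves (4).

It follows that $\sum_ib_i^{1/\alpha}\le\Lambda+2M\Lambda$. Therefore

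$$M\le N\omega^{1/\alpha}+\xi^{1/\alpha}\Lambda(1+2M)\le1+o(1)(1+2M),$$

so $M\le2$. By (4) again, $\sum_ib_i\le\Lambda/4+8\sum_{t\ge\Lambda}t^{-\alpha}<\Lambda-1/4$, a contradiction. ∎

### B. A Prescribed Trajectory

Until Theorem 7, assume that $p=1$ and $\sigma<4\epsilon$, and give all agents the same functions $f,g$. Then all local iterates equal one vector $x_k$. With $G_k=\nabla h(x_k)$ and $c_k=\|x_k\|^2-1$, the iteration reads

$$x_{k+1}=a_kx_k-\eta_k(1-c_k/2)G_k,\qquad a_k=1-\eta_k\beta_kc_k+\eta_k\langle x_k,G_k\rangle .\tag{5}$$

We first prescribe vectors $G_k=F_k+v_k$ and define $x_k$ by (5). Afterwards we construct $f$ and $g$ with $\nabla f(x_k)=F_k$ and $\nabla\operatorname{env}_{\sigma,g}(x_k)=v_k$.

In each unstable window, choose a chain of gain at least $2^\Lambda$, and truncate it where its partial gain is largest. Define

$$B_m=\omega,\qquad B_{j-1}=B_jw_j/\eta_{k_j},\qquad \gamma_j=B_j/\eta_{k_j}.$$

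Then $B_j\le\omega$ and $B_0\le\epsilon^3\omega$. For $j\ge1$ we have $\gamma_j=B_{j-1}/w_j\le1$. Also $\gamma_0,\gamma_1\le3\epsilon^3$.

Take an orthonormal basis consisting of $x_0$, an unused vector $e_*$, vectors $q_0,\dots,q_K$, and separate vectors $e_0,\dots,e_m$ for each chain. With $\psi(t)=\max\{0,1-|t|\}$, set

$$F_k=-4\epsilon\sum_j\psi(\tau_k-j)\,q_j-\sum_{\text{chains}}\gamma_0\,\psi\Big(\frac{\tau_k-\tau_{k_0}}{\epsilon}\Big)e_0 .$$

The first sum prevents stationarity. The second starts each chain.

Call $\{k:k_{j-1}<k\le k_j\}$ the $j$-th *stage* of a chain. Let $\varphi=\xi/2$, and on this stage define

$$z(\tau)=\max\Big\{0,\ \ln\frac{R}{\tau_{k_j}-\t+Re^{-1/\delta}}\Big\}\Big|_{\t=\tau},\qquad z_k=z(\tau_k)\in[0,1/\delta],$$

that is, $z(\tau)$ is the positive part of $\ln\big(R/(\tau_{k_j}-\tau+Re^{-1/\delta})\big)$. Set

$$v(z)=\gamma_j(1-3\delta^2z)\big(\cos\theta(z)\,e_{j-1}-\sin\theta(z)\,e_j\big),\qquad \theta(z)=(\pi/2-\varphi)\delta z,$$

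and $v_k=v(z_k)$. Outside all stages, $v_k=0$. Thus $v_k$ first undoes the previous overshoot along $e_{j-1}$. It then turns just before step $k_j$, which creates the next overshoot along $e_j$.

**Lemma 3.** Let $A_{ik}=\prod_{i\le l<k}a_l$.

1. We have $0\le c_k=o(\epsilon)$ and $\langle x_k,G_k\rangle=O(\omega)$. Over any time interval of length $2\Lambda$, we have $\sum_l|1-a_l|=o(\epsilon)$.
2. For $i\le k$, we have $0<A_{ik}\le1+o(\epsilon)$ and $|1-A_{ik}|\le2\|x_k-x_i\|$.
3. All chain coordinates of $x_k$ are $O(\omega)$. Its coordinates along each $q_j$ and each $e_0$ are $O(\epsilon)$.

*Proof.* Each basis vector $e$ appears in $G_k$ only during a time interval of length at most $2\Lambda$. The total impulse $\sum_k\eta_k|\langle e,G_k\rangle|$ is at most $9\epsilon$ for $e=q_j$ and at most $3B_j$ for $e=e_j$.

We prove part 1 by induction on $k$. While it holds, every coordinate present in $G_k$ has size at most $4\omega$. Hence $\langle x_k,G_k\rangle=O(\omega)$, and on any time interval of length $2\Lambda$,

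$$\sum_l\big(\eta_l|\langle x_l,G_l\rangle|+\eta_l^2\|G_l\|^2\big)=O(\omega^2\epsilon^{-4/5})=o(\epsilon).\tag{6}$$

Expanding (5) gives

$$c_{k+1}=c_k-2\eta_k\beta_kc_k(1+c_k)+3\eta_kc_k\langle x_k,G_k\rangle+\|x_{k+1}-x_k\|^2 .$$

Since $\eta_k\beta_k\le1/4$ and $\beta_k\ge1$, this implies

$$0\le c_{k+1}\le(1-\eta_k\beta_k)c_k+9\eta_k^2\|G_k\|^2 .$$

Iterating this inequality bounds $c_{k+1}$ by a constant times the right side of (6). Summing it bounds $\sum_l\eta_l\beta_lc_l$ over an interval in the same way. This closes the induction.

At iteration $i$, only $O(1)$ nonzero coordinates will receive any further impulse, and each is $O(\omega)$. The other nonzero coordinates have total squared norm at least $1-O(\omega^2)$. From iteration $i$ to iteration $k$, they are simply multiplied by $A_{ik}$. This proves part 2. Part 3 follows from part 2 and the impulse bounds. ∎

### C. Construction of the Regularizer

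**Lemma 4.** There is a convex piecewise affine $g$ with Lipschitz constant $1$ such that $\nabla\operatorname{env}_{\sigma,g}(x_k)=v_k$ for all $k<K$. Its slopes belong to $\{0,e_*,v_0,\dots,v_{K-1}\}$.

*Proof.* Let $y_k=x_k-\sigma v_k$. By (2), we need $v_k\in\partial g(y_k)$.

*Step 1: the coordinates.* Before step $k_j$, the impulse on $e_j$ is at most $\gamma_jR$. Step $k_j$ increases this coordinate by at least $(1-3\delta-o(1))B_j$. The next stage, if there is one, decreases it by at most

$$\gamma_{j+1}(s_{j+1}+\varphi\eta_{k_{j+1}})\le(1-6\delta)B_j .$$

By Lemma 3, the following bounds hold for both $y=x_k$ and $y=y_k$:

$$0\le\langle e_j,y\rangle\le3\gamma_jR\quad(k\le k_j),\qquad 2\delta B_j\le\langle e_j,y\rangle\le2B_j\quad(k_j<k\le k_{j+1}+1).\tag{7}$$

Here we put $k_{m+1}=k_m$. Afterwards the coordinate is only rescaled. Note also that $\gamma_jR=o(\xi)B_j$, and $\gamma_jR=o(\xi)B_{j-1}$ for $j\ge1$.

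*Step 2: one stage.* Fix stage $j$ and write $\gamma=\gamma_j$. Project all points onto the plane spanned by $e_{j-1},e_j$. Put $\Delta_l=y_l-y_{l+1}$ and, for $k$ in the stage, define

$$\phi_k=\sum_{k\le l<k_j}\langle v_{l+1},\Delta_l\rangle,\qquad \ell_k(y)=\phi_k+\langle v_k,y-y_k\rangle .$$

We claim that $\phi_k\ge0$ and $\ell_i(y_k)\le\phi_k$ for all $i,k$ in the stage. For $i<k$,

$$\phi_i-\ell_k(y_i)=\sum_{l=i}^{k-1}\langle v_{l+1}-v_k,\Delta_l\rangle,\qquad \phi_k-\ell_i(y_k)=\sum_{l=i}^{k-1}\langle v_i-v_{l+1},\Delta_l\rangle .\tag{8}$$

We have $\|v'(z)\|\le\gamma$, and $z(\cdot)$ is $e^{1/\delta}/R$-Lipschitz. Thus $\sigma\|v_l-v_{l+1}\|=o(\xi)\gamma\eta_l$. The projected point $x_l$ has norm $O(\Lambda\gamma)$. By (5) and Lemma 3,

$$\Delta_l=\eta_l(v_l+\zeta_l)+\eta_l\beta_lc_l\,x_l,\qquad \|\zeta_l\|=o(\xi)\gamma .\tag{9}$$

By (7), the function $z\mapsto\langle v(z),x_l\rangle$ is nonnegative and nonincreasing. The last term of (9) therefore contributes nonnegatively to $\phi_k$ and to both sums in (8), and we discard it.

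Since $\langle v_{l+1},v_l\rangle\ge0.81\gamma^2\sin\varphi$, we get $\phi_k\ge0$.

For $z\ge z_l$, differentiation gives $\langle v'(z),v_l\rangle\le-\gamma^2\delta^2$. Hence every term of the first sum in (8) is nonnegative.

For the second sum, the bound $\cos t\ge1-t^2/2$ gives

$$\langle v_i-v_{l+1},v_l+\zeta_l\rangle\ge\tfrac54\gamma^2\delta^2\big[2(z_{l+1}-z_i)-(z_l-z_i)^2\big].$$

The function $z(\tau)$ is nondecreasing, and $\mathrm d\tau=Re^{-z}\,\mathrm dz$ wherever $z>0$. With $Z=z_k-z_i$, it follows that

$$\sum_{l=i}^{k-1}\eta_l\big[2(z_{l+1}-z_i)-(z_l-z_i)^2\big]\ge Re^{-z_i}\int_0^Z(2t-t^2)e^{-t}\,\mathrm dt=Re^{-z_k}Z^2\ge0 .$$

This proves the claim.

*Step 3: all other iterates.* Write $(u_1^*,u_2^*)$ for the coordinates of $y_{k_j}$ in the plane. Step 2 gives $\ell_i(y)\le\langle v_i,y-y_{k_j}\rangle$. So all pieces of this stage are nonpositive on the convex set

$$\mathcal Z=\{(u_1,u_2):u_1\le u_1^*,\ \ u_2\ge u_2^*-(u_1^*-u_1)\tan\varphi\}.$$

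By (7), $u_2^*=o(\xi)u_1^*$. Before the stage, $y_k$ has $u_2=0$ and $u_1\le u_1^*/2$. Hence these points and the origin lie in $\mathcal Z$.

Let $u$ be the first coordinate of $x_{k_j+1}$. Step $k_j$ gives

$$u_1^*-u\ge\xi\omega\gamma/10-o(\epsilon)\Lambda\gamma,\qquad 0<u\le4\Lambda\gamma .$$

As $\xi\omega=\Lambda^4\epsilon$, the point $((1+\epsilon)u,\ \delta B_j)$ lies in $\mathcal Z$. For $k>k_j$, set $A=A_{k_j+1,k}\le1+\epsilon$. By (7), $y_k$ has $u_1=Au$ and $u_2\ge A\delta B_j$. Convexity now gives $y_k\in\mathcal Z$.

Finally, let $g$ be the maximum of $0$, $\langle e_*,\cdot\rangle$, and the pieces $\ell_k$ of all stages. At each $y_k$, a piece of slope $v_k$ is active. ∎

### D. Construction of the Smooth Term

We use Wells' extension theorem [19]. Suppose finitely many triples $(x_k,\hat f_k,F_k)$ in a Euclidean space satisfy, for all $i,k$,

$$\hat f_k\le\hat f_i+\tfrac12\langle F_i+F_k,x_k-x_i\rangle+\tfrac M4\|x_k-x_i\|^2-\tfrac1{4M}\|F_k-F_i\|^2 .$$

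Then some $f$ with an $M$-Lipschitz gradient has $f(x_k)=\hat f_k$ and $\nabla f(x_k)=F_k$.

**Lemma 5.** Suppose at most $1/(\Lambda\epsilon^2)$ windows are stable. Then some $f$ with an $O(1)$-Lipschitz gradient satisfies $\nabla f(x_k)=F_k$ for all $k<K$.

*Proof.* Set $\hat f_0=0$ and

$$\hat f_{l+1}=\hat f_l+\langle F_l,x_{l+1}-x_l\rangle+J_l .$$

The correction $J_l$ vanishes except at the last step of each chain. There it is chosen so that the total change of $\hat f$ over that window is zero.

Each $F_l$ has at most three nonzero coordinates, all along vectors $q_j$ or $e_0$. Any such coordinate of $x_l$ changes by $O(\epsilon(\eta_l+|1-a_l|))$ in one step. Thus $\sum_l|\langle F_l,x_{l+1}-x_l\rangle|=O(\Lambda\epsilon^2)$ in each window, and $J_l=O(\Lambda\epsilon^2)$. Only stable windows produce a net change, so $\hat f_k=O(1)$.

Fix $i<k$ and put $r=\|x_k-x_i\|$. By Wells' theorem, it suffices to prove

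$$\|F_k-F_i\|=O(r),\qquad \hat f_k-\hat f_i-\langle F_i,x_k-x_i\rangle=O(r^2).\tag{10}$$

This is immediate for $r>1/8$. Otherwise, Lemma 3 gives $A_{lk}\ge0.7$ for $i\le l\le k$, and

$$\Big\|\sum_{l=i}^{k-1}\eta_l(1-c_l/2)A_{l+1,k}G_l\Big\|=\|x_k-A_{ik}x_i\|\le4r .$$

Let $t=\tau_k-\tau_i$, and let $\nu$ count the chains whose last step lies in $[i,k)$. There is no cancellation in the above sum along any $q_j$. At most $t+3$ of these coordinates occur, and their magnitudes total at least $2\epsilon t$. Each of the $\nu$ final coordinates $e_m$ has magnitude at least $\omega/2$. Therefore

$$\epsilon^2\min\{t,t^2\}+\nu\omega^2=O(r^2).\tag{11}$$

For $i\le l\le k$, we have $\|F_l-F_i\|=O(\epsilon\min\{t,1\})$. This gives the first part of (10).

Next, $1-a_l\ge-O(\omega\eta_l)$, so

$$\sum_{l=i}^{k-1}|1-a_l|\le-\ln A_{ik}+O(\omega t)=O(r+t).$$

The remainder in (10) equals

$$\sum_{l=i}^{k-1}\big(\langle F_l-F_i,x_{l+1}-x_l\rangle+J_l\big)=O\big(\epsilon^2\min\{t,1\}(r+t)+\nu\Lambda\epsilon^2\big),$$

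which is $O(r^2)$ by (11). ∎

### E. Complexity Bounds

**Proposition 6.** There is an absolute constant $L_0$ with the following property. If at most $1/(\Lambda\epsilon^2)$ windows are stable, then some instance satisfying Assumption 1 with $L=L_0$ has no $\epsilon$-stationary point among $x_0,\dots,x_{K-1}$.

*Proof.* Use $g$ and $f$ from Lemmas 4 and 5. Since $\nabla f(x_0)=O(\epsilon)$, the gradient of $f$ is $O(1)$ on the unit ball. On this instance THANOS generates the prescribed trajectory.

Let $v$ be any average of subgradients of $g$, taken at arbitrary points. It is orthogonal to every $q_j$, and $\langle x_k,v\rangle=O(\omega)$ by Lemma 3. For some $j$ we have $|\langle q_j,F_k\rangle|\ge2\epsilon$. Hence

$$|\langle q_j,\operatorname{proj}_{x_k}(F_k+v)\rangle|\ge2\epsilon-O(\epsilon\omega)>\epsilon .$$

So $x_k$ is not $\epsilon$-stationary. ∎

**Theorem 7.** Let $L\ge L_0$, and fix any $p$, $d$ and $W$ satisfying Assumption 2. Every schedule in Definition 2 has the following properties.

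1. If all $\eta_k\le\bar\eta$, then $K_\epsilon=\Omega(\epsilon^{-2}/\bar\eta)$.
2. If $(\eta_k)$ is monotone, then $K_\epsilon=\Omega(\epsilon^{-3}/\log^6(1/\epsilon))$.
3. For every $\kappa<\kappa_*$, we have $K_\epsilon\ge\epsilon^{-\kappa}$ once $\epsilon\le\epsilon_0(\kappa)$.

*Proof.* It suffices to treat $p=1$. For larger $p$, append an identity block of order $p-1$ to the variable and let the functions ignore the new rows and columns. The appended block never moves, and the residual is unchanged.

Suppose first that $\sigma\ge4\epsilon$. Choose a unit vector $e\perp x_0$, put $t(x)=\langle e,x\rangle+2\epsilon$, and take

$$f=-t/2,\qquad g=\max\{t,t/2\}.\tag{12}$$

By (2), $\nabla h(x_0)=0$, so THANOS never moves. Within distance $\epsilon$ of $x_0$, the only subgradient of $g$ is $e$. Thus $x_0$ is not $\epsilon$-stationary, and $K_\epsilon=\infty$.

For $\sigma<4\epsilon$, we count stable windows and apply Proposition 6.

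1. There are at most $K\bar\eta/\Lambda+1$ windows in all.
2. A window other than the last is unstable if all its steps are at least $4\omega$, because any $\Lambda+1$ consecutive iterations form a chain of gain at least $2^\Lambda$. If all its steps are below $4\omega$, it has at least $\Lambda/(5\omega)$ iterations. By monotonicity, at most one window has steps of both kinds. So at most $5\omega K/\Lambda+2$ windows are stable.
3. By Lemma 2, at most $K\omega^{1/\alpha}+1$ windows are stable. Hence $K_\epsilon=\Omega(\omega^{-1/\alpha}\epsilon^{-2}/\Lambda)$. Since $1/\alpha\to\log_\rho2$ as $\delta\to0$, we may choose $\delta$ with $2+1/\alpha>\kappa$. ∎

The theorem of [1] requires $\sigma\le\epsilon/(2L_g)$, where $L_g$ is the Lipschitz constant of the regularizers. Its Condition 1 forces $\beta>22/\sigma^2$ and $\eta<\beta^{-2}$. For $L_g=1$ this gives $\eta<\epsilon^4$, so part 1 yields $\Omega(\epsilon^{-6})$. The last display of the proof in [1] is indeed of order $1/(\eta\epsilon^2)$, which is not $O(\epsilon^{-4})$ under that condition.

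Example (12) also applies to the heuristic $\sigma_k=k^{-1/3}$ of [1]. That variant stays at $x_0$ for $\Omega(\epsilon^{-3})$ iterations, whatever stepsizes it uses.

## IV. CONVERGENCE ANALYSIS

We now match the exponents in parts 2 and 3 of Theorem 7. Assumptions 1 and 2 are in force. Constants may depend on $L,p,d,\lambda$, but not on $n$.

### A. Constant Stepsizes

**Theorem 8.** There are constants $\beta,c,c'>0$ such that the schedule $\sigma=c'\epsilon$, $\beta_k=\beta$, $\eta_k=c\sigma$ has $K_\epsilon=O(\epsilon^{-3})$.

*Proof.* We drop the iteration index. Let $E=\bar X^\top\bar X-I_p$ and $H=\frac1d\sum_iH_{i,\beta}(\bar X)$. Let $u$ and $v$ be the norms of the stacked errors $X_i-\bar X$ and $D_i-\bar D$.

We work in the region $\|E\|,u\le1/10$. There each $H_{i,\beta}$ is bounded and $O(1/\sigma)$-Lipschitz, so

$$u^+\le\lambda u+\eta v,\qquad v^+\le\lambda v+O(1/\sigma)(u+\eta v+\eta\|\bar D\|).$$

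Set $z=u/\sigma+\theta v$, with $\theta$ a small constant and $c$ much smaller. Then

$$z^+\le\tfrac{1+\lambda}2z+O(c)\|\bar D\| .\tag{13}$$

For $E_X=X^\top X-I_p$, direct expansion gives

$$\operatorname{sym}(X^\top H_{i,\beta}(X))=\beta(E_X+E_X^2)+O(\|E_X\|),$$

with a constant independent of $\beta$. Fix $\beta$ sufficiently large, before choosing $\theta$ and $c$. Since $\bar X^+=\bar X-\eta\bar D$, we obtain

$$\|\operatorname{sym}(\bar X^\top\bar D)\|=O(\|E\|+u),\qquad \|E^+\|\le(1-\eta)\|E\|+O(\eta u)+\eta^2\|\bar D\|^2 .\tag{14}$$

By induction, (13) and (14) give $z=O(1)$ and $u,\|E\|=O(\sigma)$. So the iterates never leave the region.

We have $\nabla h(\bar X)=H+\bar XS+O(\|E\|)$ for a bounded symmetric matrix $S$, and $\|H-\bar D\|=O(z)$. By (14),

$$\langle\nabla h(\bar X),\bar D\rangle\ge\tfrac12\|H\|^2+\tfrac12\|\bar D\|^2-O(z^2+\|E\|+u).$$

Let $\Psi=h(\bar X)+M\|E\|$ for a large constant $M$. Using $u\le z^2+\sigma^2$ and the $O(1/\sigma)$-smoothness of $h$, we get for small $c$

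$$\Psi^+\le\Psi-\eta\big(\tfrac12\|H\|^2+\tfrac14\|\bar D\|^2+\|E\|\big)+O(\eta)(z^2+\sigma^2).$$

By (13), $\sum z^2\le O(1)+O(c^2)\sum\|\bar D\|^2$. Since $\Psi$ varies by $O(1)$ on the region, summing gives

$$\min_{k<K}\big(\|H\|^2+\|E\|\big)=O\Big(\frac1{\eta K}+\sigma^2\Big).$$

Finally, $\|\operatorname{proj}_{\bar X}\nabla h(\bar X)\|\le\|H\|+O(\|E\|)$. A small $c'$ and $K=O(\epsilon^{-3})$ therefore suffice. ∎

### B. Silver Stepsizes

We first analyze an inexact Riemannian gradient method, and then show that THANOS can execute it.

Set $\sigma=\epsilon/(2L)$ and $s=\sigma/2$. For points $X_k\in\mathcal S_{n,p}$ and stepsizes $\eta_k\ge s$ bounded by a small constant, put

$$V_k=\operatorname{proj}_{X_k}\nabla h(X_k),\quad Y_k=X_k-sV_k,\quad Z_k=X_k-\eta_kV_k,\quad \phi_k=h(X_k)-\tfrac s2\|V_k\|^2 .$$

**Condition 1.** For all iterations under consideration, $X_{k+1}$ is within $\epsilon^{10}$ of the polar factor of $Z_k$, and $\|V_k\|\ge\epsilon/(2d)$.

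A *block* is a set of consecutive iterates ending at some index $N$. Give its iterates the weights $\hat\eta_i=\eta_i$, except that $\hat\eta_N=s$. Define

$$w=\sum_i\hat\eta_i,\qquad P=\sum_i\Big[\hat\eta_i(\phi_i-\phi_N)+\big(s\hat\eta_i-\tfrac12\hat\eta_i^2\big)\|V_i\|^2\Big].$$

**Lemma 9.** For all $i,k$,

$$\phi_k\ge\phi_i+\langle V_i,Y_k-Y_i\rangle-O(\|X_k-X_i\|^2).\tag{15}$$

Under Condition 1, consider a block $m+1,\dots,N$ with $\eta_m\le2w$. Let $D$ be the diameter of $\{X_i,Y_i:m\le i\le N\}$. Then, for $k\in\{m,N\}$,

$$w(\phi_k-\phi_N)\ge P+\tfrac12\|Y_N-Y_k\|^2-\tfrac12\|Z_m-Y_k\|^2-O(wD^2).\tag{16}$$

*Proof.* The average $\bar g$ of the envelopes is convex and $1/\sigma$-smooth. Hence

$$h(X_k)\ge h(X_i)+\langle\nabla h(X_i),X_k-X_i\rangle+\tfrac\sigma2\|\nabla\bar g(X_k)-\nabla\bar g(X_i)\|^2-O(\|X_k-X_i\|^2).$$

For $X,X'\in\mathcal S_{n,p}$, we have

$$\operatorname{sym}(X^\top(X'-X))=-\tfrac12(X'-X)^\top(X'-X).\tag{17}$$

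So we may replace $\nabla h(X_i)$ by $V_i$. Also,

$$\|V_k-V_i\|^2\le2\|\nabla\bar g(X_k)-\nabla\bar g(X_i)\|^2+O(\|X_k-X_i\|^2).$$

Substituting and rearranging gives (15).

Next write $Z_i=X'(I_p+S)$, where $X'$ is the polar factor and $S$ is symmetric. For $m\le i<N$, we have $\|S\|\le\eta_i^2\|V_i\|^2$, which is both $O(\eta_i)$ and $O(D^2)$. By (17) and the tangency of $V_k$,

$$\langle X'S,X'-Y_k\rangle=O(\|S\|D^2).$$

Since $D\ge s\|V_N\|=\Omega(\epsilon^2)$, the error $\epsilon^{10}$ is absorbed, and

$$\|X_{i+1}-Y_k\|^2=\|Z_i-Y_k\|^2+O(\eta_iD^2).$$

Sum (15) over the block with weights $\hat\eta_i$, and use

$$2\hat\eta_i\langle V_i,Y_k-X_i\rangle=\|X_i-\hat\eta_iV_i-Y_k\|^2-\|X_i-Y_k\|^2-\hat\eta_i^2\|V_i\|^2 .$$

The squared distances telescope, which proves (16). ∎

A *silver block* of level $0$ is a single iterate. A silver block of level $j+1$ consists of two blocks of level $j$ joined by the stepsize $s(1+\rho^{j-1})$. A level-$j$ block has $2^j$ iterates and total weight $s\rho^j$.

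Let $J$ be the largest level with $s\rho^J\le c_0/\ln(1/\epsilon)$, for a small constant $c_0$. A *cycle* is a step of size $s$ followed by a silver block of level $J$.

**Proposition 10.** Under Condition 1, a cycle from $X_m$ to $X_N$ satisfies

$$h(X_m)-h(X_N)\ge\tfrac15s\rho^J\|V_N\|^2 .$$

*Proof.* For a block ending at $N$, put

$$\Gamma=\tfrac12w^2\|V_N\|^2,\qquad U=P-\Gamma/\rho,$$

and let $r$ be the largest distance from $Y_N$ to any $X_i$ or $Y_i$ of the block. We show by induction that silver blocks of level $j\le J$ satisfy

$$\Gamma\le\Theta_jP,\qquad r^2\le(4+2j)\Theta_jU,\qquad 1\le\Theta_j\le1.1 .\tag{18}$$

At level $0$ we have $P=\Gamma=r^2/2$, so $\Theta_0=1$ works.

Consider a block of level $j+1$. Subscripts $1$ and $2$ refer to its halves, which end at $m$ and $N$ and each have weight $w=s\rho^j$. Put

$$b=w/\rho,\qquad \Delta=\phi_m-\phi_N,\qquad Q=Y_m-Y_N,\qquad \Theta=\Theta_j .$$

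The definitions give

$$P=P_1+P_2-\Gamma_1/\rho^2+(w+b)\Delta,\qquad \Gamma=\rho^2\Gamma_2 .\tag{19}$$

Up to additive errors $O(wr^2)$, Lemma 9 yields

$$w\Delta\ge P_2+\tfrac12\|Q\|^2-\Gamma_1/\rho^2,\qquad \tfrac12\|Q-bV_m\|^2\ge P_2,\qquad b\langle V_m,Q\rangle\ge b\Delta .$$

Adding these gives $(w-b)\Delta\ge2P_2-2\Gamma_1/\rho^2$, up to an error of the same order. Substitute this inequality, and separately the first of the three, into (19). With $P'=P+Cwr^2$ for a constant $C$ independent of $j$, we obtain

$$P'\ge P_1-\Gamma_1+\rho^2P_2,\qquad P'\ge P_1-\Gamma_1/\rho+\rho P_2+\tfrac12\|Q\|^2 .\tag{20}$$

Add these with weights $1-\Theta/\rho$ and $\Theta-1$, and use $\Gamma_1\le\Theta P_1$. The result is $\rho^2P_2\le\Theta P'$, and hence $\Gamma\le\Theta^2P'$. Since $\Theta\le1.1$, it follows that

$$U':=P'-\Gamma/\rho\ge0.49P'\ge\rho P_2\ge U_2 .$$

The second inequality of (20) and $\Gamma/\rho\le\Theta\rho P_2$ now give

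$$U_1+\tfrac12\|Q\|^2\le U'+(\Theta-1)\rho P_2\le\Theta U'.$$

Since $r\le\max\{r_1+\|Q\|,r_2\}$, the Cauchy–Schwarz inequality yields

$$r^2\le(6+2j)\Theta^2U'.$$

Therefore $Cwr^2\le\chi_jU'\le\chi_jP'$, where $\chi_j=2C(6+2j)s\rho^j$. This gives $P'\le P/(1-\chi_j)$ and $U'\le U/(1-\chi_j)$. So the first two bounds of (18) hold at level $j+1$ with

$$\Theta_{j+1}=\Theta_j^2/(1-\chi_j).$$

Errors thus double at each level, while block weights grow by the factor $\rho>2$. Hence

$$\ln\Theta_{j+1}\le2\sum_{i\le j}2^{j-i}\chi_i=O(Js\rho^J)=O(c_0).$$

A small $c_0$ completes the induction.

For the full cycle, let $w=s\rho^J$ and $Q=Y_m-Y_N$. Now $Z_m=Y_m$, so (16) and (18) give

$$w(\phi_m-\phi_N)\ge P+\tfrac12\|Q\|^2-O(w)\big(r^2+\|Q\|^2+s^2\|V_m\|^2\big)\ge\tfrac12P-\tfrac{ws}2\|V_m\|^2 .$$

Thus $h(X_m)-h(X_N)\ge(w/4.4-s/2)\|V_N\|^2\ge\frac w5\|V_N\|^2$. ∎

**Theorem 11.** Some schedule in Definition 2 has $K_\epsilon=O(\epsilon^{-\kappa_*}\log^3(1/\epsilon))$.

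*Proof.* Call the following an *$(\eta,\beta)$-move*: perform $O(\log(1/\epsilon))$ iterations with stepsize $0$ and penalty $\beta$, then one with stepsize $\eta$ and the same penalty. We only use $\beta\le\epsilon^{-20}$.

During the zero steps, $\bar X$ stays fixed. After $t$ of them, the consensus and tracking errors are at most $(t+1)\lambda^{t-1}\epsilon^{-O(1)}$. The move therefore leaves every local variable within $O(\epsilon^{20})$ of

$$\bar X-\frac\eta d\sum_iH_{i,\beta}(\bar X).$$

It leaves the trackers of size $O(\epsilon^{-20})$, so the argument can be repeated.

An $(\epsilon^{20}/4,\epsilon^{-20})$-move applies the map $X\mapsto X-\frac14X(X^\top X-I_p)$, up to an error $O(\epsilon^{20})$. Near the manifold, this map preserves the polar factor and contracts the singular values geometrically to $1$.

Now follow one $(\eta_k,1)$-move by $O(\log(1/\epsilon))$ moves of this second kind. The average ends within $\epsilon^{19}$ of $\mathcal S_{n,p}$, and we let $X_{k+1}$ be its polar factor. The field $\frac1d\sum_iH_{i,1}$ is $O(1/\epsilon)$-Lipschitz and equals $V_k$ at $X_k$. Hence the first requirement of Condition 1 holds. Each step of this sequence costs $O(\log^2(1/\epsilon))$ iterations of THANOS, and all parameters obey Definition 2.

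Use repeated cycles as the stepsizes. The function $h$ varies by $O(1)$ on $\mathcal S_{n,p}$. By Proposition 10, some $\|V_k\|<\epsilon/(2d)$ occurs within $O(\epsilon^{-2}\log(1/\epsilon))$ cycles. The corresponding average iterate is $\epsilon$-stationary. Each cycle has $2^J=O(\epsilon^{-\log_\rho2})$ steps, which gives the stated bound. ∎

## V. CONCLUSIONS

Over the predetermined schedules of Definition 2, the best dimension-free complexity exponent of THANOS is exactly $2+\log_{1+\sqrt2}2$. It is $3$ for monotone stepsizes, and at least $6$ under the original parameter conditions.

These are asymptotic worst-case statements about one iteration scheme. The hard instances have dimension growing with $1/\epsilon$, and we do not claim that the schedule of Theorem 11 is practical. The best exponent remains open for adaptive stepsizes, such as the Barzilai–Borwein rule used in the experiments of [1], and for general time-varying smoothing parameters.
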